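# High-Dimensional Bayesian Optimisation with Retrained Variational Autoencoders: Minimax Regret by Decoder Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of Bayesian optimisation (BO) in the latent space of a variational autoencoder (VAE) that is retrained during the search. Grosnit et al. proved sublinear regret for a budget of $B$ evaluations and $B^{1/3}$ retrainings. With $L$ retrainings and the squared exponential kernel, existing methods give $\tilde O(V+\sqrt{LB})$, where $V$ is the accumulated probability of failing to decode the maximiser. We give an acquisition rule with regret $O(V)+\tilde O(\sqrt B)$ for every $L$, even if the VAE changes arbitrarily after each evaluation. The rule does not need to know $V$. For squared exponential and Matérn kernels, our bound is optimal up to a factor $O(\sqrt{\log B})$ in the second term. For objectives of unit range, the optimal coefficient of $V$ is 2 under frequent retraining and 1 under rare retraining.

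## 1 Introduction

VAEs allow BO to search structured domains, such as sets of molecules, through a continuous latent space [2]. A fixed VAE limits the search to what it can already decode, so successful methods retrain it on the evaluations collected so far [1, 3]. Each retraining may rearrange the latent space and thereby change the function being modelled.

Grosnit et al. [1] gave a regret guarantee for this setting. They assume that the decoder recovers the maximiser with growing probability, and they analyse each of the $L$ epochs between retrainings as a new optimisation problem. The resulting bound contains a term of order $\sqrt{LB}$, which is $B^{2/3}$ for their schedule. For the fixed epoch length used in their experiments, this term is linear in $B$. Later work on changing objectives has the same dependence on $L$ [8], and for general changing objectives this dependence is necessary [9].

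In VAE BO, however, the black-box function is fixed and the optimiser knows its own decoders. We use these two facts to carry regions of an old latent space into the current one, and then learn which region to follow. Our contributions are:

1. A high-probability regret bound with no dependence on the number of retrainings. It holds for any training procedure and needs no domain recovery assumption (Theorem 1).
2. A necessary and sufficient condition for vanishing regret when the maximum is isolated, closing the gap between the two conditions in [1] (Corollary 1).
3. Lower bounds that identify the minimax rate and the leading constant of the recovery term (Theorem 2 and Corollary 2).

We retain the retraining loop and the regret of [1], but replace expected improvement (EI). Proposition 1 shows that some such change is necessary. Our results concern the number of evaluations, and we make no claim of computational efficiency.

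## 2 Background

### 2.1 Bayesian Optimisation

Let $\mathcal Z=[0,1]^d$ and let $k$ be a kernel on $\mathcal Z$ with $k(z,z)\le1$. Write $\mathcal H$ for its reproducing kernel Hilbert space and $\phi(z)=k(z,\cdot)$ for its feature map. For a finitely supported distribution $P$ on $\mathcal Z$, put $\Sigma_P=\mathbb E_{z\sim P}[\phi(z)\otimes\phi(z)]$. The effective dimension

$$D_n=\max\Big\{1,\ \sup_P\operatorname{tr}\big[\Sigma_P(\Sigma_P+I/n)^{-1}\big]\Big\}$$

is non-decreasing in $n$.

We use two known results for the squared exponential (SE) and Matérn-$\nu$ kernels. First, let $K$ be the Gram matrix of any $m$ points, let $\rho>0$ and put $a=m/\rho$. Janz et al. [5] show that $\operatorname{tr}[K(K+\rho I)^{-1}]$ is $O((\log a/\log\log a)^d)$ for SE and $O(a^{d/(2\nu+d)})$ for Matérn. Taking $\rho=m/n$ and approximating $P$ by empirical measures gives

$$D_n=O\big((\log n/\log\log n)^d\big)\ \text{ (SE)},\qquad D_n=O\big(n^{d/(2\nu+d)}\big)\ \text{ (Matérn)}.\tag{1}$$

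Second, consider maximising a fixed function from a ball of $\mathcal H$ under Gaussian noise. The minimax expected regret after $B$ evaluations is $\Omega(\sqrt{B(\log B/\log\log B)^d})$ for SE [6] and $\Omega(B^{(\nu+d)/(2\nu+d)})$ for Matérn [6, 7]. By (1), both are $\Omega(\sqrt{BD_B})$.

### 2.2 High-Dimensional BO with VAEs

Let $f:\mathcal X\to\mathbb R$ have a maximiser $x^\star$ and range $W=\sup f-\inf f$. Round $t$ proceeds as follows.

1. Training supplies a decoder $g_t(\cdot|z)$, a Markov kernel from $\mathcal Z$ to $\mathcal X$. It may depend on the past in any way.
2. The acquisition rule selects $z_t\in\mathcal Z$.
3. An input $x_t\sim g_t(\cdot|z_t)$ is decoded and $y_t=f(x_t)+\epsilon_t$ is observed.

As in [1], every query passes through the current decoder. The latent objective and the regret are

$$f_t(z)=\int f(x)\,g_t(dx|z),\qquad \mathrm{Reg}_B=\sum_{t=1}^B\big(f(x^\star)-f_t(z_t)\big).$$

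Retraining every $q$ rounds means that $g_t$ is constant on each of $L=B/q$ epochs.

**The Earlier Guarantee:** Grosnit et al. assume that, in every epoch $\ell\ge\tilde\ell$, some latent point decodes to $x^\star$ with probability at least $1-\Upsilon(\ell)$. Here $\Upsilon$ is decreasing and its averages tend to zero. Their Theorem 1 states that EI with the SE kernel and $q=\lceil B^{2/3}\rceil$ satisfies $\mathrm{Reg}_B/B\to0$ with high probability. The bound in their proof is

$$\mathrm{Reg}_B=O\Big(q(\tilde\ell-1)+q\sum_{\ell\le L}\Upsilon(\ell)+\sqrt{LB}\,\log^{d+2.5}q\Big).\tag{2}$$

They also require the noise to be both Gaussian and bounded, and the posterior variance to stay above a positive constant. We use none of these conditions.

### 2.3 Bandits with Expert Advice

In a bandit problem with expert advice [10], each of $N$ experts proposes an action in every round. The learner follows one proposal and observes only its reward. Exponential weights competes with the best expert at a cost logarithmic in $N$, even when the rewards change adversarially. It therefore suffices to find polynomially many experts, one of which stays near-optimal through all the retrainings.

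## 3 High-Dimensional BO with VAEs and Decoder Transport

Fix $\eta\in(0,1]$ and $\delta\in(0,1)$. We divide time into consecutive *blocks*, chosen without reference to the retraining schedule. The first block starts at round 1, and a block starting at round $T$ has length $n=1+\lfloor\eta T/2\rfloor$. Section 3.1 defines the experts of a block and Section 3.2 explains how they are scored.

### 3.1 Transporting Latent Cells Between Decoders

Partition $\mathcal Z$ into cells such that $\|\phi(z)-\phi(z')\|\le T^{-1/2}$ whenever $z$ and $z'$ share a cell. If $\|\phi(z)-\phi(z')\|\le H\|z-z'\|_\infty^\beta$, we use $\lceil(H\sqrt T)^{1/\beta}\rceil^d$ equal cubes.

An expert is a pair $i=(s,c)$ consisting of a round $s\le T$ and a cell $c$. There are $N_T=T\lceil(H\sqrt T)^{1/\beta}\rceil^d$ experts. In round $t$, expert $(s,c)$ asks the current decoder to imitate what $g_s$ produced somewhere in $c$. Precisely, it finds $(z_{t,i},z'_{t,i})\in\mathcal Z\times c$ with

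$$\mathrm{TV}\big(g_t(\cdot|z_{t,i}),\,g_s(\cdot|z'_{t,i})\big)\le\inf_{z\in\mathcal Z,\ z'\in c}\mathrm{TV}\big(g_t(\cdot|z),\,g_s(\cdot|z')\big)+T^{-1/2},\tag{3}$$

and proposes $z_{t,i}$. Here $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. This step does not evaluate $f$.

The minimisation over the whole cell is important. Later decoders may lose the output of any fixed grid point while retaining $x^\star$. If $g_s$ decoded $x^\star$ somewhere in $c$, then (3) finds a close match whenever $g_t$ also decodes $x^\star$. The match need not be $x^\star$ itself. Its value is still near-optimal, because $f_s$ is almost constant on $c$.

### 3.2 Scoring Proposals in the Current Latent Space

Let $C$ be the scale parameter defined in Section 3.3, and set

$$\Lambda_T=\log\frac{(N_T+2)\,T(T+1)}{\delta},\qquad \lambda=\min\{1,\Lambda_T/n\},\qquad \alpha=\frac1{6C}\sqrt{\frac{\lambda}{D_n}}.$$

Given a distribution $p_t$ on the experts, write $\phi_{t,i}=\phi(z_{t,i})$ and

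$$A_t=\lambda I+\sum_ip_t(i)\,\phi_{t,i}\otimes\phi_{t,i},\qquad w_{t,i}=\langle\phi_{t,i},A_t^{-1}\phi_{t,i}\rangle.$$

After observing $y_t$ at $z_t$, each expert receives an estimate, a bonus and a score:

$$\hat f_{t,i}=y_t\langle\phi_{t,i},A_t^{-1}\phi(z_t)\rangle,\qquad b_{t,i}=\alpha C\sqrt{\lambda w_{t,i}}+\alpha^2C^2w_{t,i},\qquad S_{t,i}=\operatorname{clip}(\alpha\hat f_{t,i})+b_{t,i}.\tag{4}$$

Here $\operatorname{clip}$ is projection onto $[-1,1]$. These quantities can be computed from the Gram matrix of the proposals. The estimator is the regularised importance-weighted estimator of [11–13].

### 3.3 Algorithm & Theoretical Guarantees

> **Algorithm 1: VAE BO with Decoder Transport**
>
> **Inputs:** kernel $k$, scale $C$, slack $\eta$, confidence $\delta$.
>
> For each block, with first round $T$, form the $N_T$ experts. For each round $t$ of the block:
> 1. Receive the current decoder $g_t$, whether retrained or not.
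> 2. Compute the proposals $z_{t,i}$ by (3).
> 3. Set $p_t(i)\propto\exp\big(\sum_{r=T}^{t-1}S_{r,i}\big)$, draw $i\sim p_t$ and put $z_t=z_{t,i}$.
> 4. Decode $x_t\sim g_t(\cdot|z_t)$, observe $y_t$ and compute the scores (4).

**Theoretical Guarantees:** We assume that $|f|\le G$, that the noise is centred with variance at most $\sigma^2$, that $\phi$ is Hölder, and that $\|f_t\|_{\mathcal H}\le R$. Appendix A.1 states these assumptions formally. The scale is any $C\ge\max\{R,\sqrt{G^2+\sigma^2}\}$.

**Domain Recovery Errors:** Recovery of $x^\star$ enters the bound through

$$u_t=1-\sup_zg_t(\{x^\star\}|z),\qquad m_t=\min_{s\le t}u_s,\qquad V_B=\sum_{t\le B}u_t,\qquad M_B=\sum_{t\le B}m_t\le V_B.$$

The errors $u_t$ are unknown to the algorithm, and they may be random and non-monotone. To cover decoders that never output $x^\star$ exactly, let $\pi$ be any distribution on $\mathcal X$ and put $u^\pi_t=\inf_z\mathrm{TV}(g_t(\cdot|z),\pi)$. Define $m_t^\pi$, $V_B^\pi$ and $M_B^\pi$ from $u_t^\pi$ in the same way.

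**Theorem 1.** *Let Assumptions 1 and 2 hold and put $\mathcal E_B=150\,C\sqrt{BD_B\Lambda_B/\eta}$, where $\Lambda_B=O(\log(2B/\delta))$. With probability at least $1-\delta$, Algorithm 1 satisfies both of the following for all $B\ge1$.*

*(a) The regret obeys*
$$\mathrm{Reg}_B\le W\big(V_B+(1+\eta)M_B\big)+\mathcal E_B\le(2+\eta)WV_B+\mathcal E_B.$$

*(b) Simultaneously for every distribution $\pi$ on $\mathcal X$,*
$$\sum_{t\le B}\Big(\int f\,d\pi-f_t(z_t)\Big)\le W\big(V_B^\pi+(2+\eta)M_B^\pi\big)+\mathcal E_B.$$

For the SE kernel, fixed $\eta$ and $\delta$, and the recovery assumption of [1], part (a) gives, for every $q$,

$$\mathrm{Reg}_B=O\Bigg(q(\tilde\ell-1)+q\sum_{\ell\le L}\Upsilon(\ell)+\sqrt{\frac{B\log^{d+1}B}{(\log\log B)^d}}\Bigg).$$

This removes the factor $\sqrt L$ from (2). The last term has order $\sqrt{B\gamma_B}$, where $\gamma_B$ is the maximum information gain [4, 5]. It matches the upper bound in [6] for an objective that never changes.

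## 4 Optimality & Results

Throughout this section $k$ is an SE or Matérn kernel. Our baseline restarts a near-optimal kernel bandit algorithm after each retraining, which gives regret $WV_B+\tilde O(L\sqrt{qD_q})$; see (9). Long epochs delay improvements to the decoder, while short epochs make restarting expensive. Theorem 1 removes the second cost, as Table 1 shows.

**Table 1.** Regret for the SE kernel, ignoring constants and logarithms.

| Setting | Bound (2), or restarting | Theorem 1 | Lower bound |
|---|---|---|---|
| General | $V_B+\sqrt{LB}$ | $V_B+\sqrt B$ | $V_B+\sqrt B$ |
| Exact recovery, $q=B^{2/3}$ | $B^{2/3}$ | $B^{1/2}$ | $B^{1/2}$ |
| $\Upsilon(\ell)=\ell^{-a}$, $a>0$, $q$ fixed | $B$ | $B^{\max\{1/2,\,1-a\}}$ | $B^{\max\{1/2,\,1-a\}}$ |

### 4.1 Average Recovery Characterises Vanishing Regret

Call $x^\star$ *isolated* if there is $c>0$ with $f(x)\le f(x^\star)-c$ for all $x\ne x^\star$. A unique maximiser on a finite domain is isolated.

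**Corollary 1.** *On the event of Theorem 1, and for any retraining schedule, $V_B/B\to0$ implies $\mathrm{Reg}_B/B\to0$. If $x^\star$ is isolated, then for any acquisition rule $\mathrm{Reg}_B/B\to0$ implies $V_B/B\to0$.*

*Proof.* By (1), $\mathcal E_B=o(B)$, which gives the first claim. If $x^\star$ is isolated, then $f(x^\star)-f_t(z)\ge cu_t$ for all $z$, so $\mathrm{Reg}_B\ge cV_B$. ∎

The second claim is essentially the necessary condition in [1]. The first shows that this condition is also sufficient.

### 4.2 Decoder Transport Attains the Minimax Rate

From now on the noise is i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. An oracle that maximises each $f_t$ has regret at most $WV_B$. The next theorem shows that the additional term $WM_B$ in Theorem 1 is necessary when epochs are short. It applies to rules that know $\mathcal X$ and $\Upsilon$, see each decoder when it is supplied, and see every decoded input.

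**Theorem 2.** *For every $R>0$ and $\kappa\in(0,1)$ there is $u_0\in(0,1)$, depending only on $k$, $R$ and $\kappa$, with the following property. Let $q,L\ge1$, $B=qL$ and $\Upsilon(1),\dots,\Upsilon(L)\in(0,u_0]$. For every acquisition rule there are an objective $f:\mathcal X\to[-1,0]$ with a unique maximiser and $L$ decoders, fixed in advance, such that $\|f_t\|_{\mathcal H}\le R$, $u_t=\Upsilon(\ell)$ in epoch $\ell$, and*

$$\mathbb E\,\mathrm{Reg}_B\ge(1-\kappa)\,q\sum_{\ell=1}^L\Big(\Upsilon(\ell)+\min\Big\{\Upsilon(1),\dots,\Upsilon(\ell),\frac{\kappa\sigma}{4\sqrt q}\Big\}\Big).$$

Let $\mathcal R^\star$ be the minimax expected regret over problems with $G\le1$, $W\le1$, $\|f_t\|_{\mathcal H}\le R$, epochs of length $q$, and $u_t\le\Upsilon(\ell)$ in epoch $\ell$. Here $\Upsilon(\ell)\in(0,1]$ is arbitrary. Put $V=q\sum_{\ell\le L}\Upsilon(\ell)$.

**Corollary 2.** *Fix $k$, $R$ and $\sigma$. As $B\to\infty$, uniformly in $q$ and $\Upsilon$,*

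$$\Omega\big(V+\sqrt{BD_B}\big)\le\mathcal R^\star\le3V+O\big(\sqrt{BD_B\log B}\big).$$

*Suppose further that $\Upsilon\equiv u$, where $u$ and $q$ may depend on $B$, with $u\to0$ and $V/\sqrt{BD_B\log B}\to\infty$. Then*

$$\frac{\mathcal R^\star}{V}\to\begin{cases}2&\text{if }u\sqrt q\to0,\\[2pt]1&\text{if }u\sqrt{q/(D_q\log B)}\to\infty.\end{cases}$$

For the SE kernel, the leading constant therefore changes at epoch length $q\approx u^{-2}$, up to logarithms in $B$. Algorithm 1 with small $\eta$ is optimal for shorter epochs, and restarting is optimal for longer ones.

### 4.3 The Encoder Alone Is Not Enough

Call a rule *decoder-blind* if it chooses $z_t$ using only its past latent queries, the observed values, encodings of the evaluated inputs, and its own randomness. The acquisition step of [1] has this form, whichever surrogate and acquisition function it uses. Neither the recovery assumption nor the smoothness assumption constrains the encoder.

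**Proposition 1.** *There is $c>0$, depending only on $k$, $R$ and $\sigma$, with the following property. For all $q,L$ and every decoder-blind rule, some problem with $G,W\le1$, $\|f_t\|_{\mathcal H}\le R$ and $u_t\equiv0$ has $\mathbb E\,\mathrm{Reg}_B\ge c\sqrt{LB}$, where $B=qL$.*

Under these assumptions, no sharper analysis of such a rule can remove $\sqrt L$ from (2).

## 5 Related Work

**Regret of Latent Space BO:** The closest work is [1], from which we take the protocol, the regret and the notion of domain recovery. Long et al. [17] and Fauvel et al. [18] split simple regret into an optimisation error and the error of a fixed learned search space. Zhang et al. [19] allow retraining, provided that it does not decrease latent distances between data points. Ketabati Augustinsson and Bridges [20] choose among finitely many input warps, at a cost that grows with their number. Chu et al. [21] invert an updated decoder to find latent codes for previously evaluated inputs. Step (3) is related to their procedure, but it acts on whole cells and on output distributions.

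**Changing Objectives:** Hong et al. [8] obtain $\tilde O(\sqrt{\gamma_BLB})$ regret for kernel bandits with $L$ switches, and Cai and Scarlett [9] give lower bounds. Their benchmark is the maximum of each $f_t$, and their model has no decoder linking the epochs. A fixed reward reached through changing outcome distributions appears in [22, 23]. Those bounds depend on the number of outcomes or on an information capacity, and our assumptions control neither. Maran and Szepesvári [24] obtain an additive error term without information-gain amplification for misspecified Matérn bandits with a fixed objective.

**Exponential Weights:** Lemma 1 adapts known techniques, and we prove it because we need adaptive proposals, finite-variance noise and high probability together. Expert advice comes from [10], its linear version from [15], and optimistic bonuses for linear rewards from [14]. The regularised estimator is from [11]. Iwazaki [12] and Zhang et al. [13] combined it with exponential weights to obtain near-optimal regret in adversarial kernel bandits. Clipping follows robust mean estimation [16], and (3) is in the spirit of minimum-distance estimation [25]. The new ingredients are the transported experts and the construction behind Theorem 2.

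## 6 Conclusion

The minimax rate of VAE BO is set by the accumulated recovery error and the cost of a single kernel bandit problem. Given these two quantities, the number of retrainings has no polynomial effect on it.

Several questions remain. Algorithm 1 uses a number of experts exponential in $d$ and an oracle for (3), so an efficient version would be valuable. A factor $\sqrt{\log B}$ separates the bounds in Corollary 2, and we have not found the constant between its two regimes. Finally, we treat training as arbitrary. We do not bound $V_B$ for a particular training objective, and our hard decoders are not claimed to arise from one.

## References

[1] A. Grosnit et al. High-dimensional Bayesian optimisation with variational autoencoders and deep metric learning. arXiv:2106.03609, 2021.

[2] R. Gómez-Bombarelli et al. Automatic chemical design using a data-driven continuous representation of molecules. *ACS Central Science*, 2018.

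[3] A. Tripp, E. Daxberger, J. M. Hernández-Lobato. Sample-efficient optimization in the latent space of deep generative models via weighted retraining. *NeurIPS*, 2020.

[4] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

[5] D. Janz, A. Akhavan, A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

[6] C. Ma, J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

[7] J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

[8] K. Hong, Y. Li, A. Tewari. An optimization-based algorithm for non-stationary kernel bandits without prior knowledge. arXiv:2205.14775, 2022.

[9] X. Cai, J. Scarlett. Lower bounds for time-varying kernelized bandits. arXiv:2410.16692, 2024.

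[10] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[11] R. Camilleri, K. Jamieson, J. Katz-Samuels. High-dimensional experimental design and kernel bandits. *ICML*, 2021.

[12] S. Iwazaki. Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299, 2026.

[13] Y.-J. Zhang, H. Qiu, J. Scarlett, K. Jamieson. Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585, 2026.

[14] P. Bartlett, V. Dani, T. Hayes, S. Kakade, A. Rakhlin, A. Tewari. High-probability regret bounds for bandit online linear optimization. *COLT*, 2008.

[15] S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.

[16] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

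[17] L. Long, C. Cartis, P. Fink Shustin. Nonlinear dimensionality reduction techniques for Bayesian optimization. arXiv:2510.15435, 2025.

[18] T. Fauvel et al. Bayesian optimization on amortized search space. arXiv:2611.26459, 2026.

[19] F. Zhang, B. Nord, Y. Chen. Learning representation for Bayesian optimization with collision-free regularization. arXiv:2203.08656, 2022.

[20] E. Ketabati Augustinsson, R. A. Bridges. No-regret Bayesian optimization with finite-library input-warped kernels. arXiv:2609.02993, 2026.

[21] J. Chu, J. Park, S. Lee, H. J. Kim. Inversion-based latent Bayesian optimization. *NeurIPS*, 2024.

[22] C. Vernade, A. György, T. Mann. Non-stationary delayed bandits with intermediate observations. arXiv:2006.02119, 2020.

[23] K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.

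[24] D. Maran, C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.

[25] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

[26] C. Micchelli, Y. Xu, H. Zhang. Universal kernels. *JMLR*, 2006.

## A Proof of Theorem 1

We first state the assumptions. We then compare the algorithm with every expert of a block, show that some expert is good, and sum over the blocks.

### A.1 Assumptions

Singletons in $\mathcal X$ are measurable, and the choices in (3) are taken to be measurable, as is usual for acquisition maximisers. Let $\mathcal F_t$ contain everything that precedes the draw of an expert in round $t$, including $g_t$ and the proposals. Write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$.

**Assumption 1.** The function $f$ is measurable and $|f|\le G$. Given $\mathcal F_t$, $z_t$ and $x_t$, the noise $\epsilon_t$ has mean zero and variance at most $\sigma^2$.

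**Assumption 2.** We have $k(z,z)\le1$, and $\|\phi(z)-\phi(z')\|\le H\|z-z'\|_\infty^\beta$ for some $H,\beta>0$. Almost surely, $f_t\in\mathcal H$ and $\|f_t\|_{\mathcal H}\le R$ for all $t$.

The SE kernel is Hölder in this sense with $\beta=1$, and the Matérn kernel with any $\beta<\min\{\nu,1\}$.

### A.2 Regret Within a Block

**Lemma 1.** *Consider $n$ consecutive rounds and $N$ experts with arbitrary $\mathcal F_t$-measurable proposals. Let $\delta_0\in(0,1)$ and $\Lambda=\log((N+2)/\delta_0)$. Run steps 3 and 4 of Algorithm 1 with $\Lambda$ in place of $\Lambda_T$. With probability at least $1-\delta_0$, every expert $i$ and every initial segment $\mathcal I$ of these rounds satisfy*

$$\sum_{t\in\mathcal I}\big(f_t(z_{t,i})-f_t(z_t)\big)\le30\,C\sqrt{nD_n\Lambda}.$$

*Proof.* If $\Lambda>n$, the trivial bound $2Cn$ suffices. Assume therefore that $\lambda=\Lambda/n\le1$. Since $\Lambda>1$, we have $\lambda\ge1/n$. Put $\Sigma_t=A_t-\lambda I$. Then

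$$w_{t,i}\le1/\lambda,\qquad \sum_ip_t(i)w_{t,i}=\operatorname{tr}(\Sigma_tA_t^{-1})\le D_n.$$

By the definition of $\alpha$ and Jensen's inequality,

$$\alpha^2C^2\le\frac\lambda{36},\qquad b_{t,i}\le\frac16+\frac1{36}<\frac14,\qquad \sum_ip_t(i)b_{t,i}\le\frac\lambda6+\frac\lambda{36}=\frac{7\lambda}{36}.\tag{5}$$

*Step 1: moments of the estimator.* Given $\mathcal F_t$ and $z_t$, the observation $y_t$ has mean $\langle f_t,\phi(z_t)\rangle$ and second moment at most $G^2+\sigma^2\le C^2$. Hence

$$\mathbb E_t\hat f_{t,i}=\langle\phi_{t,i},A_t^{-1}\Sigma_tf_t\rangle=f_t(z_{t,i})-\lambda\langle\phi_{t,i},A_t^{-1}f_t\rangle.$$

Using Cauchy–Schwarz, $\|A_t^{-1/2}f_t\|\le C/\sqrt\lambda$ and $\Sigma_t\preceq A_t$, we obtain

$$|\mathbb E_t\hat f_{t,i}-f_t(z_{t,i})|\le C\sqrt{\lambda w_{t,i}},\qquad \mathbb E_t\hat f_{t,i}^2\le C^2\langle\phi_{t,i},A_t^{-1}\Sigma_tA_t^{-1}\phi_{t,i}\rangle\le C^2w_{t,i}.$$

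For real $x$ we have $|x-\operatorname{clip}(x)|\le x^2/4$. For $|x|\le1$ we have $e^x\le1+x+\frac34x^2$. Together these give $\exp(\pm\operatorname{clip}(x))\le1\pm x+x^2$ for all real $x$. Therefore

$$\mathbb E_t\exp\big(\pm\operatorname{clip}(\alpha\hat f_{t,i})\big)\le1\pm\alpha f_t(z_{t,i})+b_{t,i}\le\exp\big(\pm\alpha f_t(z_{t,i})+b_{t,i}\big).\tag{6}$$

*Step 2: three exponential inequalities.* The lower sign in (6) gives

$$\mathbb E_t\exp\big(\alpha f_t(z_{t,i})-S_{t,i}\big)\le1.\tag{7a}$$

The upper sign gives $\mathbb E_te^{S_{t,i}}\le e^a$ with $a=\alpha f_t(z_{t,i})+2b_{t,i}$. By (5), $|a|\le1$ and $a^2\le2\alpha^2C^2+8b_{t,i}^2\le\lambda/18+2b_{t,i}$. Thus

$$e^a\le1+\alpha f_t(z_{t,i})+4b_{t,i}+\lambda/18.$$

Put $\bar f_t=\sum_ip_t(i)f_t(z_{t,i})$. Averaging over $p_t$ and using (5),

$$\mathbb E_t\sum_ip_t(i)e^{S_{t,i}}\le\exp\big(\alpha\bar f_t+5\lambda/6\big).\tag{7b}$$

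Finally, $f_t(z_t)$ lies in $[-C,C]$ and has conditional mean $\bar f_t$. Hoeffding's lemma gives

$$\mathbb E_t\exp\big(\alpha(\bar f_t-f_t(z_t))\big)\le\exp(\alpha^2C^2/2)\le\exp(\lambda/6).\tag{7c}$$

*Step 3: summation.* Let $\Phi_{\mathcal I}=N^{-1}\sum_i\exp(\sum_{t\in\mathcal I}S_{t,i})$. By the definition of $p_t$, this equals $\prod_{t\in\mathcal I}\sum_ip_t(i)e^{S_{t,i}}$. Inequalities (7a)–(7c) therefore define $N+2$ non-negative supermartingales that start at 1. By Ville's inequality, with probability at least $1-(N+2)e^{-\Lambda}=1-\delta_0$, none of them ever exceeds $e^\Lambda$. On this event, for all $i$ and $\mathcal I$,

$$\begin{aligned}\alpha\sum_{t\in\mathcal I}f_t(z_{t,i})&\le\Lambda+\sum_{t\in\mathcal I}S_{t,i}\le\Lambda+\log N+\log\Phi_{\mathcal I}\\&\le3\Lambda+\frac{5n\lambda}6+\alpha\sum_{t\in\mathcal I}\bar f_t\le4\Lambda+n\lambda+\alpha\sum_{t\in\mathcal I}f_t(z_t).\end{aligned}$$

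Since $n\lambda=\Lambda$ and $5\Lambda/\alpha=30C\sqrt{nD_n\Lambda}$, the claim follows. ∎

**Lemma 2.** *Consider a block starting at $T$. Let $s\le T$ and $z^\circ\in\mathcal Z$, let $c$ be the cell containing $z^\circ$, and let $i=(s,c)$. In every round $t$ of the block,*

$$f_t(z_{t,i})\ge f_s(z^\circ)-W\inf_z\mathrm{TV}\big(g_t(\cdot|z),g_s(\cdot|z^\circ)\big)-\frac{3C}{\sqrt T}.$$

*Proof.* For any distributions $P$ and $Q$ we have $|\int f\,dP-\int f\,dQ|\le W\,\mathrm{TV}(P,Q)$. Since $z^\circ\in c$, inequality (3) gives

$$f_t(z_{t,i})\ge f_s(z'_{t,i})-W\inf_z\mathrm{TV}\big(g_t(\cdot|z),g_s(\cdot|z^\circ)\big)-W/\sqrt T.$$

The points $z'_{t,i}$ and $z^\circ$ share a cell, so $f_s(z'_{t,i})\ge f_s(z^\circ)-R/\sqrt T$. Finally, $W+R\le3C$. ∎

### A.3 Proof of the Regret Bound

Apply Lemma 1 to each block, with $\delta_0=\delta/(T(T+1))$ for the block starting at $T$. These probabilities sum to at most $\delta$. We work on the event that all the conclusions hold, and the rest of the argument is deterministic.

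Fix $B$. Consider a block with first round $T\le B$ and length $n$, and let $\mathcal I$ be its rounds up to $B$. We have $n\le T$, so $n/\sqrt T\le\sqrt n$ and $D_n\le D_B$. Also $1<\Lambda_T\le\Lambda_B$. Lemmas 1 and 2 therefore give, for all $s\le T$ and all $z^\circ$,

$$\sum_{t\in\mathcal I}\big(f_s(z^\circ)-f_t(z_t)\big)\le W\sum_{t\in\mathcal I}\inf_z\mathrm{TV}\big(g_t(\cdot|z),g_s(\cdot|z^\circ)\big)+33C\sqrt{nD_B\Lambda_B}.\tag{8}$$

We need two facts about the blocks. Let $T(t)$ be the first round of the block containing $t$, so that $t\le(1+\eta/2)T(t)$.

1. *The blocks that start by round $B$ satisfy $\sum\sqrt n\le\sqrt{18B/\eta}$.* Each round $t$ of a block has $n>\eta T(t)/2\ge\eta t/3$, and these blocks end by round $3B/2$. Writing $\sqrt n$ as a sum of $n$ copies of $n^{-1/2}$ gives $\sum\sqrt n\le\sum_{t\le3B/2}\sqrt{3/(\eta t)}\le\sqrt{18B/\eta}$. As $33\sqrt{18}<150$, the last terms of (8) sum to at most $\mathcal E_B$.

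2. *Every non-increasing sequence $a_t\ge0$ satisfies $\sum_{t\le B}a_{T(t)}\le(1+\eta/2)\sum_{t\le B}a_t$.* For $v\ge0$, let $j(v)=\#\{t\le B:a_t>v\}$. If $t\le B$ and $a_{T(t)}>v$, then $T(t)\le j(v)$, so $t\le(1+\eta/2)j(v)$. Count these rounds and integrate over $v$.

*Part (a).* Let $\iota>0$. Choose $s\le T$ and $z^\circ$ with $g_s(\{x^\star\}|z^\circ)\ge1-m_T-\iota$. Then $f_s(z^\circ)\ge f(x^\star)-W(m_T+\iota)$.

Any two distributions satisfy $\mathrm{TV}(P,Q)\le1-\min\{P(\{x^\star\}),Q(\{x^\star\})\}$. Hence the infimum in (8) is at most $\max\{u_t,m_T+\iota\}$. Moreover, $\max\{u_t,m_T\}\le u_t+m_T-m_t$, because $\min\{u_t,m_T\}\ge m_t$. Letting $\iota\to0$,

$$\sum_{t\in\mathcal I}\big(f(x^\star)-f_t(z_t)\big)\le W\sum_{t\in\mathcal I}(u_t+2m_T-m_t)+33C\sqrt{nD_B\Lambda_B}.$$

Summing over the blocks with the two facts gives $\mathrm{Reg}_B\le W(V_B+(2+\eta)M_B-M_B)+\mathcal E_B$, which is (a).

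*Part (b).* Choose $s\le T$ and $z^\circ$ with $\mathrm{TV}(g_s(\cdot|z^\circ),\pi)\le m_T^\pi+\iota$. Then $f_s(z^\circ)\ge\int f\,d\pi-W(m_T^\pi+\iota)$. By the triangle inequality, the infimum in (8) is at most $u_t^\pi+m_T^\pi+\iota$. Letting $\iota\to0$, each round contributes $W(u_t^\pi+2m_T^\pi)$, and the two facts give (b). ∎

## B Necessary Costs of Retraining

### B.1 Proof of Theorem 2

The maximiser will be a word of $L$ letters, and the $\ell$-th decoder will reveal only its first $\ell-1$ letters. The next letter determines where the latent objective is highest. An epoch will be too short to learn that letter from the observations.

**Smooth building blocks.** Put $\theta=\kappa/8$, $K=\lceil1/\theta\rceil$ and $J=\lceil2B/\theta\rceil$. Choose disjoint open balls $U_1,\dots,U_K\subset\mathcal Z$ and closed balls $U'_a\subset U_a$ of positive radius.

For SE and Matérn kernels, $\mathcal H$ is dense in $C(\mathcal Z)$ in the uniform norm [26]. Hence there are $h_0,h_1,\dots,h_K\in\mathcal H$ such that $1-2\theta\le h_0\le1-\theta$ on $\mathcal Z$ and, for $a\ge1$,

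$$0<h_a\le1\text{ on }\mathcal Z,\qquad h_a\le\theta\text{ on }U_a',\qquad h_a\ge1-\theta\text{ outside }U_a.$$

To obtain $h_a$, approximate within $\theta/3$ a continuous function with values in $[\theta/2,1-\theta/2]$ that equals $\theta/2$ on $U_a'$ and $1-\theta/2$ outside $U_a$. Set

$$u_0=\min\Big\{\theta,\frac R{\|h_0\|+\max_{a\ge1}\|h_a\|}\Big\},\qquad \mu_\ell=\min\Big\{\Upsilon(1),\dots,\Upsilon(\ell),\frac{2\theta\sigma}{\sqrt q}\Big\},\qquad \rho_\ell=(1-2\theta)\mu_\ell.$$

The sequence $\rho_\ell$ is positive and non-increasing, and $\rho_\ell\le(1-2\theta)\Upsilon(\ell)$.

**Inputs and decoders.** A *letter* is a pair consisting of a colour in $[K]$ and a tag in $[J]$. Let $\mathcal W$ be the finite set of words of $L$ letters, and let

$$\mathcal X=\mathcal W\sqcup\big([L]\times\mathcal Z\times\{0,1\}\big).$$

For each $\ell$, fix an injection $\zeta_\ell:\mathcal W\to\mathcal Z$ that sends each word whose $\ell$-th colour is $a$ into $U'_a$.

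An instance is indexed by a word $x^\star$, whose $\ell$-th colour we denote by $a_\ell$. If $z=\zeta_\ell(x)$ for a word $x$ that agrees with $x^\star$ in its first $\ell-1$ letters, put $\chi_\ell(z)=x$. For all other $z$, put $\chi_\ell(z)=(\ell,z,0)$.

In epoch $\ell$, the decoder at $z$ outputs $\chi_\ell(z)$ with probability $1-\Upsilon(\ell)$, and $(\ell,z,1)$ otherwise. It depends only on the first $\ell-1$ letters of $x^\star$. Since $\chi_\ell(\zeta_\ell(x^\star))=x^\star$, its recovery error is exactly $\Upsilon(\ell)$.

**The objective.** Let $f=-\Delta$, where $\Delta(x^\star)=0$ and

$$\begin{aligned}\Delta(x)&=\rho_j\,h_{a_j}(\zeta_j(x))\qquad\text{if the word }x\text{ first differs from }x^\star\text{ at letter }j,\\ \Delta(\ell,z,0)&=\rho_\ell\,h_{a_\ell}(z),\\ \Delta(\ell,z,1)&=h_0(z)+\frac{1-\Upsilon(\ell)}{\Upsilon(\ell)}\Big(\rho_\ell\,h_{a_\ell}(z)-\Delta(\chi_\ell(z))\Big).\end{aligned}$$

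Call $z$ *exceptional* in epoch $\ell$ if $z=\zeta_\ell(x)$ for a word $x$ that agrees with $x^\star$ in its first $\ell$ letters. There are two cases.

- If $z$ is not exceptional, then $\Delta(\chi_\ell(z))=\rho_\ell h_{a_\ell}(z)$ and $\Delta(\ell,z,1)=h_0(z)$.
- If $z$ is exceptional, then $z\in U'_{a_\ell}$ and $0\le\Delta(\chi_\ell(z))\le\rho_\ell$. Consequently
$$0<(1-2\theta)-(1-\Upsilon(\ell))(1-2\theta)\le\Delta(\ell,z,1)\le(1-\theta)+\theta=1.$$

Thus $f$ takes values in $[-1,0]$ and $x^\star$ is its unique maximiser. For every $z$, the latent objective in epoch $\ell$ satisfies

$$-f_t(z)=\Upsilon(\ell)h_0(z)+(1-\Upsilon(\ell))\rho_\ell\,h_{a_\ell}(z).$$

Its norm is at most $R$ by the choice of $u_0$. Every sequence of queries has regret in $[0,2V]$, where $V=q\sum_\ell\Upsilon(\ell)$.

**Exceptional points are rarely queried.** Draw $x^\star$ uniformly from $\mathcal W$. Consider an auxiliary game with the same decoders and the same regret, but with modified feedback. For every $z$, the value reported before noise is $-\rho_\ell h_{a_\ell}(z)$ if $\chi_\ell(z)$ is decoded, and $-h_0(z)$ otherwise. Couple the two games with the same randomness. Their queries then agree unless the auxiliary game makes an exceptional query.

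In the auxiliary game, everything seen up to the end of epoch $\ell$ depends on $x^\star$ only through its first $\ell-1$ letters and $a_\ell$. A query in that epoch is therefore independent of the $\ell$-th tag of $x^\star$. Since $\zeta_\ell$ is injective, the query determines at most one word, and it is exceptional only if that word has the correct $\ell$-th tag. This has probability at most $1/J$. Hence the expected regrets of the two games differ by at most $(B/J)\cdot2V\le\theta V$.

**The current colour cannot be learned.** In the auxiliary game, condition on the first $\ell-1$ letters, the history before epoch $\ell$, and the internal randomness of the rule. The colour $a_\ell$ remains uniform. Let $P_a$ be the law of the epoch when $a_\ell=a$. Let $Q$ be its law when $h_{a_\ell}$ is replaced by zero in the feedback.

These laws use the same decoder, and their observation means differ by at most $\rho_\ell$. The chain rule gives

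$$\mathrm{KL}(Q\|P_a)\le\frac{q\rho_\ell^2}{2\sigma^2}\le2\theta^2,$$

so $\mathrm{TV}(Q,P_a)\le\theta$ by Pinsker's inequality. As the balls are disjoint, every round $t$ of the epoch has

$$\mathbb P(z_t\in U_{a_\ell})=\frac1K\sum_aP_a(z_t\in U_a)\le\frac1K+\theta\le2\theta.$$

Using $\Upsilon(\ell)\le\theta$ and $h_{a_\ell}\ge1-\theta$ outside $U_{a_\ell}$, the expected regret of the round is at least

$$(1-2\theta)\Upsilon(\ell)+(1-\theta)^2(1-2\theta)^2\mu_\ell\ge(1-6\theta)\big(\Upsilon(\ell)+\mu_\ell\big).$$

Sum over the rounds and subtract $\theta V$. In the true game, the expected regret averaged over $x^\star$ is at least $(1-7\theta)\,q\sum_\ell(\Upsilon(\ell)+\mu_\ell)$. Some word $x^\star$ attains this bound. Since $7\theta<\kappa$ and $2\theta=\kappa/4$, the theorem follows. ∎

### B.2 Proof of Corollary 2

**Upper bounds.** Take $\delta=1/B$, so that the failure event adds at most 1 to the expected regret. Theorem 1 gives

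$$\mathcal R^\star\le(2+\eta)V+O\big(\sqrt{BD_B\log B/\eta}\big),$$

and $\eta=1$ is the stated upper bound.

Alternatively, apply Lemma 1 separately in each epoch with $\delta_0=\delta/L$. Partition $\mathcal Z$ as in Section 3.1 with $T=q$, and use one fixed point of each cell as an expert. Since $\sup_zf_t(z)\ge f(x^\star)-Wu_t$, some expert loses at most $Wu_t+R/\sqrt q$ per round. With probability at least $1-\delta$, this restarting rule has

$$\mathrm{Reg}_B\le WV_B+31\,CL\sqrt{qD_q\Lambda_B}.\tag{9}$$

Hence $\mathcal R^\star\le V+O(B\sqrt{D_q\log B/q})$.

**Lower bounds.** Apply Theorem 2 with $\kappa=1/2$ to the errors $u_0\Upsilon(\ell)$. This gives $\mathcal R^\star\ge u_0V/2$.

Next take $\mathcal X=\mathcal Z$, the identity decoder in every epoch, and $\|f\|_{\mathcal H}\le\min\{R,1/2\}$. Then $u_t=0$ and $G,W\le1$, so the results quoted in Section 2.1 give $\mathcal R^\star=\Omega(\sqrt{BD_B})$. Averaging the two bounds completes the first claim.

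**Leading constants.** Fix $\eta$ and $\kappa$. For large $B$ we have $u\le u_0$.

If $u\sqrt q\to0$, then eventually $u\le\kappa\sigma/(4\sqrt q)$. Theorems 1 and 2 give $2(1-\kappa)\le\mathcal R^\star/V\le2+\eta+o(1)$.

If $u\sqrt{q/(D_q\log B)}\to\infty$, then Theorem 2 and (9) give $1-\kappa\le\mathcal R^\star/V\le1+o(1)$.

Letting $\eta,\kappa\to0$ proves both limits. ∎

### B.3 Proof of Proposition 1

Let $\psi$ be the function $k(\mathbf 0,\cdot)-k(\mathbf 1,\cdot)$, scaled so that $\max_{\mathcal Z}\psi=1$. The reflection $z\mapsto\mathbf 1-z$ changes its sign, so $\min_{\mathcal Z}\psi=-1$. Put

$$c=\tfrac12\min\{\sigma/2,\ R/\|\psi\|_{\mathcal H},\ 1/2\},\qquad r=2c/\sqrt q.$$

Take $\mathcal X=[-r,r]$, $f(x)=x$ and a constant encoder. In epoch $\ell$, decode $z$ deterministically to $\xi_\ell r\psi(z)$, where the $\xi_\ell$ are independent uniform signs. Every decoder recovers $x^\star=r$ exactly, and $\|f_t\|_{\mathcal H}\le R$.

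A decoder-blind rule learns about $\xi_\ell$ only from the values observed in epoch $\ell$. Conditionally on the earlier history, let $P_\pm$ be the laws of its queries and observations in that epoch when $\xi_\ell=\pm1$. Then $\mathrm{KL}(P_+\|P_-)\le2qr^2/\sigma^2\le1/2$, so $\mathrm{TV}(P_+,P_-)\le1/2$. Therefore

$$\mathbb E[\xi_\ell\psi(z_t)]=\tfrac12\big(\mathbb E_+\psi(z_t)-\mathbb E_-\psi(z_t)\big)\le\tfrac12.$$

Each round has expected regret at least $r/2$. Some fixed sequence of signs therefore gives $\mathbb E\,\mathrm{Reg}_B\ge Br/2=c\sqrt{LB}$. ∎
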